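# Sample size and computational complexity of multistage linear programs with a chance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage linear programs with stagewise independent data whose constraints have to hold jointly with a prescribed probability. With two stages, a sample size nearly linear in the number $n$ of state variables is known to suffice for every distribution. We show that with $T$ stages the worst case sample size is exponential in $T$. For bounded states, the Sample Average Approximation method needs at most $(n+1)^{T-1}$ observations per stage, up to a factor polynomial in $T$, $\ln n$ and the inverse accuracy. Conversely, fix $\alpha,\beta\in(0,1)$, and let $T$ be large and $5\le n\le 2^T$. Even if some policy is feasible with probability $1-\alpha$, no method using $n^{cT}$ observations per stage, where $c=c(\alpha,\beta)>0$, can guarantee feasibility with probability above $\beta$. For finitely supported rational data we also show that deciding whether the chance constraint can be met is NEXP-complete, even with 12 state variables and the same gap in probability. Both lower bounds are worst case statements about constraints enforced without a numerical tolerance.

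*Keywords:* Stochastic programming; Chance constraints; Value-at-Risk; Sample Average Approximation method; Sample complexity; Computational complexity

## 1. Introduction

This paper asks how many observations, and how much computation, are needed to satisfy with high probability a multistage system of linear constraints

$$B_tx_{t-1}+A_tx_t+C_tu_t=b_t,\qquad x_t\in\mathcal X,\quad u_t\ge 0,\qquad t=1,\dots,T. \tag{1.1}$$

Here $\mathcal X\subset\mathbb R^n$ is a bounded closed box, $x_t$ are the *state* variables and $u_t$ are variables local to stage $t$. The initial state $x_0$ and the first stage data $\xi_1$ are deterministic. The data $\xi_t=(A_t,B_t,C_t,b_t)$, $t=2,\dots,T$, are random and *stagewise independent*. A policy $\pi$ chooses $(x_t,u_t)$ as a measurable function of $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We write

$$p(\pi):=\Pr\{\text{(1.1) holds for all }t\},\qquad p^*:=\sup_\pi p(\pi). \tag{1.2}$$

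The requirement $p(\pi)\ge1-\alpha$ is a dynamic joint chance constraint (e.g., [1,10,26]). It covers a bound on the Value-at-Risk of the total cost, since the accumulated cost can be made a state variable.

For expected costs, stagewise independence has two well known benefits, both emphasized by Shapiro [24]. Under boundedness, Lipschitz and recourse assumptions, a moderate sample per stage makes the Sample Average Approximation (SAA) accurate [23]. Also, a backward step of the Stochastic Dual Dynamic Programming (SDDP) algorithm costs the sum of the sample sizes rather than their product. For fixed $n$, the number of iterations of SDDP type methods is now known to be polynomial in $T$ under similar assumptions [16,17]. The risk averse part of [24] starts from a chance constraint and replaces it by Conditional Value-at-Risk in order to retain convexity. This leaves open whether the benefits of stagewise independence survive when the chance constraint is kept.

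The static theory is encouraging on the statistical side. For convex constraints there are sample size bounds, nearly linear in the number of variables, which hold for every distribution and involve no Lipschitz constants [8,9]. See also [19]. Multistage versions have been obtained for parametric decision rules [25] and for domains with a chain structure [18]. The bound of [21] does not depend on $T$, but it concerns the existence of recourse decisions along a sampled path and does not construct a policy.

On the computational side, static chance constrained linear programs with finitely many scenarios are NP-hard [20]. Two-stage expected value problems are #P-hard, and multistage problems with decision dependent probabilities are PSPACE-hard [11,14].

We show that in the worst case neither benefit survives. Our results are the following.

* A suitable optimal policy of the SAA problem has $\mathbb E[p(\pi)]\ge p^*-\varepsilon$ with about $T^3(n+1)^{T-1}/\varepsilon^2$ observations per stage, for every distribution (Theorem 3.1).
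* For large $T$ and $5\le n\le2^T$, exponential growth is unavoidable for *every* method. This remains so if $p^*\ge0.99$ and we only ask for $\mathbb E[p(\pi)]>0.01$. For small fixed $\varepsilon$, the lower bound is $\lfloor (n-1)/2\rfloor^{T-O(\ln T)}$ (Theorem 3.2).
* For known, finitely supported rational data with $n=12$, distinguishing $p^*\ge0.99$ from $p^*\le0.01$ is complete for nondeterministic exponential time (Theorem 4.1). This excludes a polynomial time algorithm without any unproved hypothesis.

The lower bounds use very ill conditioned examples, and we discuss this restriction in Section 5. They rest on one construction, in which a single real decision stores a table of exponential length. Later linear equations read a random entry of the table, and the policy cannot alter that entry after learning which one is read.

Several ingredients come from elsewhere. Storing long strings in real numbers goes back to Fischer and Rabin [12], in a setting with quantifiers and disjunctions. The random folding step is adapted from cryptographic commitment schemes [6,7].

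The paper is organized as follows. Section 2 recalls the two-stage case in a form suited for extension. Section 3 gives the two bounds on the sample size, Section 4 deals with computational complexity, and Section 5 discusses the scope of the results.

Throughout, $[m]:=\{0,\dots,m-1\}$ for a positive integer $m$, and $a_+:=\max\{a,0\}$. For a positive integer $h$, $\Gamma(h)$ is the set of integer multiples of $1/h$ in the interval $[-h,h]$. The lexicographically smallest point of a nonempty compact set $S$ is $\operatorname{lexmin}S$. We denote by $K_t(x,\xi_t)$ the set of $x_t$ for which the $t$th constraint in (1.1) holds with $x_{t-1}=x$ and some $u_t$. Its graph over $x\in\mathcal X$ is compact and convex. The SAA functions constructed below are semialgebraic in the data, and hence measurable.

## 2. Two-stage programs

Let $T=2$, and let $Q(x,\xi)$ be 1 if $K_2(x,\xi)\neq\emptyset$ and 0 otherwise. Given an iid sample $\xi^1,\dots,\xi^N$, the SAA method maximizes $N^{-1}\sum_jQ(x,\xi^j)$ over the first stage feasible set.

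By Helly's theorem, the lexicographically smallest maximizer is the lexicographic minimum of the set defined by the first stage constraints and at most $n+1$ sampled constraints. It therefore belongs to a list of at most $(N+1)^{n+1}$ candidates, each depending on few observations. The following standard sample compression estimate (cf. [13]) then applies.

**Lemma 2.1.** *Let $Q(x,\xi)\in[0,1]$ be measurable and $\xi^1,\dots,\xi^N$ be iid. Let each of the points $x^1,\dots,x^J$ be a function of at most $H$ observations with prescribed indices. Put $\Delta(x):=N^{-1}\sum_jQ(x,\xi^j)-\mathbb E_\xi[Q(x,\xi)]$. Then*

$$\mathbb E\Big[\max_i\Delta(x^i)_+\Big]\le\frac HN+\sqrt{\frac{\ln(J+1)}{2N}}. \tag{2.1}$$

**Proof.** The observations which determine $x^i$ contribute at most $H/N$ to $\Delta(x^i)$. Conditionally on them, the remainder $Y_i$ is a sum of at most $N$ independent centered terms, each with range at most $1/N$. Hoeffding's lemma gives $\mathbb E[e^{sY_i}]\le e^{s^2/(8N)}$. With $Y_0:=0$, Jensen's inequality gives $\mathbb E[\max_{i\ge0}Y_i]\le s^{-1}\ln(J+1)+s/(8N)$ for $s>0$. Minimizing over $s$ proves (2.1). $\square$

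The expected optimal value of the SAA problem is at least $p^*$. Hence the expected loss of the SAA solution is $O(\sqrt{n\ln N/N})$, whatever the distribution and the scaling of the data. In this sense a real variable in a two-stage problem carries only $O(\ln N)$ bits that matter.

## 3. Multistage programs

Let $\xi_t^j$, $j=1,\dots,N$, $t=2,\dots,T$, be independent samples from the distributions of $\xi_t$. The dynamic programming equations of the SAA counterpart of (1.2) are

$$\widetilde Q_t(x,\xi)=\max_{y\in K_t(x,\xi)}\widetilde{\mathcal Q}_{t+1}(y),\qquad \widetilde{\mathcal Q}_t(x)=\frac1N\sum_{j=1}^N\widetilde Q_t(x,\xi_t^j), \tag{3.1}$$

where $\widetilde{\mathcal Q}_{T+1}\equiv1$ and a maximum over the empty set is 0.

These functions have a simple description. Let $S$ be a set of index sequences $(j_t,\dots,j_T)$, and let $S_j$ be the set of continuations in $S$ of the first index $j$. Put $D_{T+1}(\cdot):=\mathcal X$ and

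$$D_t(S):=\{x\in\mathcal X:\ K_t(x,\xi_t^j)\cap D_{t+1}(S_j)\ne\emptyset\text{ whenever }S_j\ne\emptyset\}.$$

Thus $D_t(S)$ consists of the states from which one policy is feasible on all scenarios in $S$. It is compact and convex, and it decreases as $S$ grows. By backward induction,

$$\widetilde{\mathcal Q}_t(x)=N^{-(T-t+1)}\max\{|S|:x\in D_t(S)\}. \tag{3.2}$$

We define the *SAA policy* $\tilde\pi$ for the true problem by letting $x_t$ be the lexicographically smallest maximizer of $\widetilde{\mathcal Q}_{t+1}$ over $K_t(x_{t-1},\xi_t)$. If that set is empty, the policy has failed and continues arbitrarily.

**Lemma 3.1.** *If a convex set $U\subset\mathcal X$ is disjoint from $D_t(S)$, then it is disjoint from $D_t(S')$ for some $S'\subset S$ with $|S'|\le(n+1)^{T-t+1}$.*

**Proof.** We use backward induction, the case $t=T+1$ being trivial. The set $D_t(S)$ is the intersection of the convex sets

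$$E_j:=\{x\in\mathcal X:K_t(x,\xi_t^j)\cap D_{t+1}(S_j)\ne\emptyset\},\qquad S_j\neq\emptyset.$$

By Helly's theorem we may keep at most $n+1$ indices $j$ and preserve disjointness from $U$.

Treat the kept indices one at a time. For index $j$, take the union of $K_t(x,\xi_t^j)$ over all $x$ in $U$ which belong to the current versions of the other kept sets $E_i$. This union is convex and is disjoint from $D_{t+1}(S_j)$. By the induction hypothesis it remains so when $S_j$ is replaced by a suitable nonempty subset with at most $(n+1)^{T-t}$ elements. After each replacement, the intersection of $U$ and the kept sets is still empty. $\square$

**Theorem 3.1.** *Let $H:=2(n+1)^{T-1}$. For every problem (1.1) with stagewise independent data,*

$$p^*-\mathbb E[p(\tilde\pi)]\le(T-1)\left(\frac HN+\sqrt{\frac{TH\ln(N+1)}{2N}}\right). \tag{3.3}$$

**Proof.** Run $\tilde\pi$ on a realization of the data process independent of the sample. Let $\chi_t$ be the indicator of feasibility up to stage $t$, and put $\Delta_t(x):=\widetilde{\mathcal Q}_t(x)-\mathbb E_{\xi_t}[\widetilde Q_t(x,\xi_t)]$. Since $\chi_t\widetilde{\mathcal Q}_{t+1}(x_t)=\chi_{t-1}\widetilde Q_t(x_{t-1},\xi_t)$, summation over the stages gives

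$$\mathbb E[p(\tilde\pi)]=\mathbb E[\widetilde Q_1(x_0,\xi_1)]-\sum_{t=2}^T\mathbb E[\chi_{t-1}\Delta_t(x_{t-1})]. \tag{3.4}$$

The first term on the right is at least $p^*$. Indeed, any policy can be restricted to the sampled tree, and every path of that tree has the true distribution.

Suppose that stage $s$ is feasible and write $K=K_s(x_{s-1},\xi_s)$. By (3.2), $x_s=\operatorname{lexmin}(K\cap D_{s+1}(S))$ for some $S$. Apply Lemma 3.1 to the convex set of points of $K$ lexicographically smaller than $x_s$. It shows that we may take $|S|\le(n+1)^{T-s}$.

Now fix $t$, and condition on $\xi_{[t-1]}$ and on the samples of all stages other than $t$. This fixes the function $\widetilde Q_t$. When $\chi_{t-1}=1$, the state $x_{t-1}$ is determined by the above sets $S$ for $s<t$ and the observations they name. These sets contain at most $H$ sequences in total. So there are at most $(N+1)^{(T-1)H}$ choices for them, and each choice names at most $H$ observations of stage $t$. Associate with each choice the resulting state, or a fixed point of $\mathcal X$ if some intersection is empty. Lemma 2.1 now bounds the $t$th term of the sum in (3.4) by the bracket in (3.3). $\square$

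One could suspect that the factor $(n+1)^{T-1}$ is an artifact of the proof, or of the SAA method. We show next that it is not.

### 3.1. Linear equations which read one coefficient

Fix a real number $\theta$ and integers $d\ge2$, $k\ge1$ and $m\ge2$. Put $M:=d^k$, and fix an index $j=\sum_{s=1}^kj_sd^{s-1}\in[M]$ with digits $j_s\in[d]$. Let $I$ be a positive integer such that

$$2^{2^I}\ge2m(dkm)^k. \tag{3.5}$$

Define

$$m_i:=2^im,\qquad W_i:=2^{2^i+i+3}m,\qquad R_i:=2m_iW_i,\qquad R:=R_0=32m^2.$$

Note that $R_{i+1}=W_i^2$ and $R_I>2^{2^I}$.

The following *test* acts on a pair of real numbers $(y,v)$. In each step the decisions are made first and a vector $r$ is drawn afterwards, uniformly and independently of the past.

*Folding steps* $s=1,\dots,k$. Choose real numbers $y_i,v_i$, $i\in[d]$, such that

$$y=\sum_{i\in[d]}\theta^{\,i\,d^{s-1}}y_i,\qquad v=v_{j_s}. \tag{3.6}$$

Draw $r\in[km]^d$ and replace $(y,v)$ by $\sum_ir_i(y_i,v_i)$.

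*Comparison.* Require $y=v$.

*Shortening steps* $i=I-1,\dots,0$. Choose real numbers $y_0,y_1$ such that

$$y=y_0+W_iy_1. \tag{3.7}$$

Draw $r\in[m_i]^2$ and replace $y$ by $r_0y_0+r_1y_1$.

The final value of $y$ is the *output*. A policy *passes* the test if all the equations hold and the output belongs to $[R]$. No integrality constraint is imposed on any decision. Put

$$h:=R\,((km)!)^k\prod_{i\in[I]}m_i!\,(W_i+1). \tag{3.8}$$

**Lemma 3.2.** *Consider the representation*

$$y=\sum_{\nu\in[M]}a_\nu\theta^\nu,\qquad v=a_j. \tag{3.9}$$

*(i) If the input has the form (3.9) with integers $0\le a_\nu\le2m$, then some policy passes the test with probability one.*

*(ii) If some policy, possibly randomized, passes the test with probability greater than $3/m$, then the input has the form (3.9) with all $a_\nu\in\Gamma(h)$.*

**Proof.** For $s=1,\dots,k+1$, say that $(y,v)$ *encodes the vector $a$ at level $s$* if

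$$y=\sum_{\nu\in[d^{k-s+1}]}a_\nu\theta^{\,\nu d^{s-1}},\qquad v=a_{\lfloor j/d^{s-1}\rfloor}.$$

This relation is linear. At level 1 it is (3.9), and at level $k+1$ it says $y=v=a_0$. If $(y_i,v_i)$ encodes $a^i$ at level $s+1$ for each $i\in[d]$, then the pair (3.6) encodes at level $s$ the interleaved vector given by $a_{i+d\nu}=a^i_\nu$.

(i) In each folding step, split the encoded vector into its $d$ interleaved parts. The next pair encodes $\sum_ir_ia^i$, whose entries are nonnegative integers. The bound on these entries grows by a factor of at most $dkm$ per step. So after $k$ steps $y=v$, and $y\in[R_I]$ by (3.5).

In shortening step $i$ we have $y\in[W_i^2]$. Let $y_0,y_1$ be its digits in base $W_i$. Then the next value belongs to $[R_i]$. Hence the output belongs to $[R]$.

(ii) Call $1/m'$ the *error* of a step in which the components of $r$ are drawn from $[m']$. The errors add up to $1/m+\sum_{i\in[I]}1/m_i<3/m$. Call an input of a step *good* if the rest of the test can be passed from it with probability greater than the sum of the errors of this and all later steps. An output is good if it belongs to $[R]\subset\Gamma(R)$.

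Consider a good input of a step with error $1/m'$. There is a decision, satisfying the equations of that step, for which more than a fraction $1/m'$ of the vectors $r$ lead to a good input of the next step. For each coordinate $i$, two of these vectors differ only in coordinate $i$. Otherwise each line parallel to that axis would contain at most one of them, and their fraction would be at most $1/m'$.

It follows that the $i$th component of the decision is the difference of two good next inputs, divided by a nonzero integer $e$ with $|e|<m'$. This component is $(y_i,v_i)$ in a folding step and $y_i$ in a shortening step. Observe also that for $a,a'\in\Gamma(h')$ and a positive integer $W$,

$$(a-a')/e\in\Gamma(m'!\,h'),\qquad a+Wa'\in\Gamma((W+1)h').$$

We now go backwards through the test. If the good inputs following shortening step $i$ lie in $\Gamma(h')$, then by (3.7) the good inputs of that step lie in $\Gamma(m_i!(W_i+1)h')$. A good pair at the comparison has $y=v$. If the good inputs following folding step $s$ encode vectors with entries in $\Gamma(h')$, then by (3.6) the good inputs of that step encode vectors with entries in $\Gamma((km)!\,h')$. The initial input is good, and the assertion follows from (3.8). $\square$

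### 3.2. A lower bound for the sample size

By a *method with sample size $N$* we mean any measurable, possibly randomized, rule which maps $N$ independent observations of each $\xi_t$ to a policy $\pi$. Its computational effort is not restricted, and it may know the family from which the problem is taken.

**Theorem 3.2.** *Let $5\le n\le2^T$. In each of the following cases there is a finite family of problems (1.1) with the stated property. Its members have $n$ state variables, no local variables and at most three equations per stage. Their data are real, finitely supported and stagewise independent.*

*(i) For $\alpha,\beta\in(0,1)$ there are $c>0$ and $T_0$, depending only on $\alpha$ and $\beta$, such that the following holds for $T\ge T_0$. Every member has $p^*\ge1-\alpha$, but every method with sample size $N\le n^{cT}$ has $\mathbb E[p(\pi)]\le\beta$ on some member.*

*(ii) For $T\ge23$, every method with sample size $N\le\lfloor(n-1)/2\rfloor^{\,T-2\log_2T-13}$ has $p^*-\mathbb E[p(\pi)]\ge1/6400$ on some member.*

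**Proof.** Put $d:=\lfloor(n-1)/2\rfloor$ and $I:=\lceil\log_2(4mT^2)\rceil$. The integers $m\ge2$, $k\le T$ and $\ell$ will be chosen at the end. Condition (3.5) holds because $d\le 2^T$. Let $M=d^k$ and $\theta:=2^{1/M}$. By Eisenstein's criterion, $1,\theta,\dots,\theta^{M-1}$ are linearly independent over the rationals.

*The problems.* A problem consists of $\ell$ cycles. Each cycle has its own function $f:[M]\to[m]$, and the family consists of all choices of these $\ell$ functions. A cycle starts with two state variables $\mu$ and $z$, where $z$ has just been chosen freely. At the first stage we require $\mu=1$. The cycle proceeds as follows.

1. An index $J\in[M]$ is drawn uniformly, and the coefficients $\theta^{M-J}$ and $2f(J)$ are observed.
2. The equations of the test with index $j=0$ are imposed on the input
$$(y,v)=\big(\theta^{M-J}z,\ 2f(J)\mu\big). \tag{3.10}$$
Meanwhile $\mu$ is carried along unchanged.
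3. A number $g\in[R]$ is drawn uniformly. The next value of $\mu$ is defined by the equation
$$\mu'=(\text{output})-g\mu, \tag{3.11}$$
and the next $z$ is chosen.

In the last cycle we also require $\mu'=0$.

Each folding or shortening step takes one stage, and its vector $r$ enters the matrix $B_t$ of the following stage. The comparison is imposed together with the first shortening step. So the data are stagewise independent, and there are $1+\ell(k+I+1)$ stages. Each stage has at most $2d+1\le n$ variables and three equations. Idle stages and variables are added if necessary.

*A good policy.* In each cycle choose $z=\mu\sum_{\nu\in[M]}f(\nu)\theta^\nu$. If $\mu=0$, set all later variables to zero. If $\mu\ne0$, then $\theta^M=2$ gives

$$\theta^{M-J}z/\mu=\sum_{\nu\ge J}2f(\nu)\theta^{\nu-J}+\sum_{\nu<J}f(\nu)\theta^{M-J+\nu}.$$

The exponents on the right run over $[M]$, the coefficients are integers in $[0,2m]$, and the constant term is $2f(J)$. Use the policy of Lemma 3.2(i), multiplied by $\mu$. All equations of the test hold, and $\mu'=0$ with probability $1/R$. We take the box $\mathcal X$ large enough to contain the finitely many states used by these policies. Then

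$$p^*\ge1-(1-1/R)^\ell. \tag{3.12}$$

*An arbitrary method.* Draw the $\ell$ functions uniformly and independently. Then draw the sample, apply the method, and run the resulting policy on a new realization. Feasibility requires a cycle which starts with $\mu\ne0$, satisfies its equations and ends with $\mu'=0$. We estimate the probability of this event for a given cycle.

With probability at most $N/M$, the index $J$ occurs in the sample of that stage. Suppose it does not. Then $f(J)$ is uniform on $[m]$, conditionally on $J$, the sample, the randomization of the method and the earlier history. These quantities determine $z$ and $\mu$.

If $\mu\neq0$, dividing the decisions by $\mu$ gives a policy for the test with input $(\theta^{M-J}z/\mu,\,2f(J))$. By linear independence, this input has the form (3.9) with rational coefficients for at most one value of $f(J)$. For the other values, Lemma 3.2(ii) bounds the probability of passing by $3/m$. Hence the probability that $\mu\neq0$ and the divided policy passes is at most $N/M+4/m$.

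By (3.11), $\mu'=0$ means that the divided output equals $g$, and $g$ is independent of that output. Summing over the cycles, we obtain for $N\le M/m$ that the average of $\mathbb E[p(\pi)]$ over the family is at most

$$\frac{\ell}{R}\Big(\frac NM+\frac4m\Big)\le\frac{5\ell}{mR}. \tag{3.13}$$

The same bound therefore holds for some member.

*Choice of the parameters.* For (i) put $L:=\lceil\ln(1/\alpha)\rceil$, $m:=\lceil5L/\beta\rceil$, $\ell:=RL$ and $k:=\lfloor(T-1)/\ell\rfloor-I-1$. Then (3.12) gives $p^*\ge1-\alpha$, and (3.13) is at most $\beta$. For large $T$ we have $k\ge T/(2\ell)$. Since $d\ge n^{1/3}$, we get $M/m\ge n^{T/(7\ell)}$ for all $T$ above a threshold which depends only on $\alpha$ and $\beta$.

For (ii) put $m:=10$, $\ell:=1$ and $k:=T-I-2$. Then $p^*\ge1/3200$, while (3.13) is at most $1/6400$. Finally, $I\le2\log_2T+7$ and $M/m\ge d^{k-4}$. $\square$

**Remark 1.** The violation probability of the best policy can be taken extremely small. Fix $\beta$ and put $L=\lceil T^{1/4}\rceil$ in the proof of (i). Then $\ell=O(T^{3/4})$. So for large $T$ we have $p^*\ge1-\exp(-T^{1/4})$, while $2^{c'T^{1/4}}$ observations per stage, with $c'=c'(\beta)>0$, do not suffice to exceed $\beta$.

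**Remark 2.** Random matrices can be avoided if local variables are allowed. For $\omega\in\{0,1\}$ and $|y|\le G$, the inequalities

$$|w|\le G\omega,\qquad|w-y|\le G(1-\omega) \tag{3.14}$$

are equivalent to $w=\omega y$. Every random coefficient above is either an integer or a power of $\theta$. An integer is a sum over its binary digits, and a power of $\theta$ is a product over the binary digits of its exponent. Taking these digits as the data and applying (3.14) repeatedly, we obtain equivalent problems in which only the right hand sides are random. They have the same state variables and polynomially many local variables.

**Remark 3.** The lower bound also applies to Value-at-Risk with complete recourse. All members of the family live on one finite tree, obtained by allowing all values of $(J,f(J))$. Each set of scenarios of this tree defines a finite linear system on a compact set. Hence there is $\eta_0>0$ such that any of these systems which is solvable up to residuals $\eta_0$ is solvable exactly.

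Thus any policy can be replaced, without knowledge of the functions $f$, by one that is feasible wherever the first has residuals at most $\eta_0$. Now allow every equation to be violated at a cost of $1/\eta_0$ per unit, and let $Z$ be the total cost. In case (i) the optimal $(1-\alpha)$-quantile of $Z$ is zero. Yet every method with $N\le n^{cT}$ has $\Pr\{Z\le1\}\le\beta$ on some member, the probability being taken over the sample as well.

## 4. Computational complexity

Suppose now that the distribution is known. The input lists, for every stage, finitely many rational realizations of $\xi_t$ and their rational probabilities. An SAA problem with rational data has this form. NEXP denotes the class of languages decidable nondeterministically in time $2^{\mathrm{poly}}$.

We use the following form of the PCP theorem ([3,4]; see [2, Chapter 11]). For every language in NEXP and every $\beta'>0$, there are a constant $q$ and a polynomial time verifier with these properties. Given a word, the verifier draws a uniform binary string $\rho$ of polynomial length. It computes indices $j^1(\rho),\dots,j^q(\rho)\in[2^k]$, with $k$ polynomial, reads these entries of a table $f:[2^k]\to\{0,1\}$, and accepts or rejects. If the word is in the language, some table is accepted for all $\rho$. Otherwise every table is accepted with probability at most $\beta'$.

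As in [15], we let the policy commit to a table and then reveal a few entries. To keep the number of state variables constant, we need to store $\rho$ compactly. The next lemma is related to the sawtooth formulations of the square function (cf. [5]).

**Lemma 4.1.** *For every $\kappa$ there is a linear system of size $O(\kappa)$, in variables which include $\omega\in[0,1]^\kappa$, $\gamma_0$ and $\delta_0$, with the following properties. For binary $\omega$ the system has a unique solution, and in it $\gamma_0=\sum_i4^{-i}\omega_i$ and $\delta_0=\gamma_0^2$. Every solution with these values of $\gamma_0,\delta_0$ has the same $\omega$.*

**Proof.** Put $\gamma_\kappa=\delta_\kappa=0$, and for $i=1,\dots,\kappa$ impose

$$4\gamma_{i-1}=\omega_i+\gamma_i,\qquad16\delta_{i-1}=\omega_i+2\sigma_i+\delta_i,$$

$$0\le\sigma_i\le\omega_i/3,\qquad0\le\gamma_i-\sigma_i\le(1-\omega_i)/3.$$

For binary $\omega$ we have $\gamma_i\in[0,1/3]$ and $\sigma_i=\omega_i\gamma_i$, which gives the first assertion. In any solution,

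$$\sigma_i-\omega_i\gamma_i=(1-\omega_i)\sigma_i-\omega_i(\gamma_i-\sigma_i)\ge-\omega_i(1-\omega_i)/3,$$

and hence

$$16(\delta_{i-1}-\gamma_{i-1}^2)\ge\omega_i(1-\omega_i)/3+(\delta_i-\gamma_i^2).$$

So $\delta_0=\gamma_0^2$ forces $\omega$ to be binary, and then $\gamma_0$ determines it. $\square$

Thus two state variables can serve as a *register* for a binary string. One copy of the system recovers the string in local variables, and a second copy stores a modified string. Any polynomial time function of the string can be computed in local variables as well. Indeed, the usual linear constraints for AND and NOT gates are exact on binary inputs.

**Theorem 4.1.** *Fix rational $\alpha,\beta\in(0,1)$ with $\beta<1-\alpha$. For problems (1.1) with explicitly listed, stagewise independent rational data, deciding whether $p^*\ge1-\alpha$ is NEXP-complete. It remains NEXP-hard with $n=12$ state variables, an unrestricted number of local variables, and the promise that either $p^*\ge1-\alpha$ or $p^*\le\beta$.*

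**Proof.** For membership, guess a set of scenarios of probability at least $1-\alpha$. Whether one policy is feasible on all of them is a linear programming question of exponential size.

For hardness, fix a language in NEXP. Put $L:=\lceil\ln(1/\alpha)\rceil$ and $\beta':=\beta/(4L)$, and take a verifier as above. Define the constants

$$m:=\lceil3\cdot2^q/\beta'\rceil,\qquad R:=32m^2,\qquad\ell:=(2R)^qL.$$

We use the test of Section 3.1 with $d=2$ and the smallest $I$ satisfying (3.5). Then $2^I$ and the numbers $m_i$ are polynomially bounded, and the numbers $W_i$ and $h$ have polynomially many digits.

Put $\theta:=1/(4h^2)$. A real number has at most one representation $\sum_{\nu\in[2^k]}a_\nu\theta^\nu$ with $a_\nu\in\Gamma(h)$. Indeed, if two representations first differ at $\nu$, that term contributes at least $\theta^\nu/h$ to their difference. All later terms together contribute at most $2h\theta^{\nu+1}/(1-\theta)<\theta^\nu/h$.

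*Step 1: the cycles.* The problem has $\ell$ cycles and a state variable $\mu\ge0$. We require $\mu=1$ initially and $\mu=0$ at the end. A cycle proceeds as follows.

1. A number $z$ is chosen, and a state variable $e$ is set to zero.
2. The string $\rho$ and uniform binary digits $\lambda_1,\dots,\lambda_q$ are drawn, one digit per stage, and stored in the register.
3. For $i=1,\dots,q$, the test with index $j^i(\rho)$ is run on the input $(z,\lambda_i\mu)$. The comparison is not imposed as an equation. Instead, $e$ must increase by at least $|y-v|$. After the test a fresh uniform $g\in[R]$ is drawn, and $e$ must increase by at least $|\text{output}-g\mu|$.
4. The next value $\mu'$ must satisfy $\mu'\ge e$. If the verifier rejects $\rho$ with answers $\lambda_1,\dots,\lambda_q$, it must also satisfy $\mu'\ge\mu$.

The digits of $j^i(\rho)$ and the verdict of the verifier are computed from the register. The conditional constraints, namely $v=v_{j_s}$ and $\mu'\ge\mu$, are then written linearly with a large constant $G$, as in (3.14).

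*Step 2: the powers of $\theta$.* Equation (3.6) reads $y-y_0=\theta^{2^{s-1}}y_1$. Its coefficient may have exponentially many digits, so we replace the equation by a short sequence of stages. A similar halving of repeated squarings appears in [22].

Call a relation $w_2=\varphi^2w_0$ a *claim* with factor $\varphi^2$. Given such a claim, the policy chooses $w_1$. Then $r\in[m']^2$ is drawn, and the claim is replaced by the following claim with factor $\varphi$:

$$r_0w_1+r_1w_2=\varphi\,(r_0w_0+r_1w_1). \tag{4.1}$$

We start with $(w_0,w_2)=(y_1,y-y_0)$. After $s-1$ replacements the factor is $\theta$, and the claim is imposed as an equation. Meanwhile $y_0,y_1,v_0,v_1$ are held fixed, and the vector $r$ of the folding step is drawn afterwards.

A true claim stays true if $w_1=\varphi w_0$. For a false claim, the vector $(w_1-\varphi w_0,\ w_2-\varphi w_1)$ is nonzero for every $w_1$. So (4.1) is true with probability at most $1/m'$. There are at most $\ell qk^2$ replacements in total. With $m':=\lceil2\ell qk^2/\beta\rceil$, the probability that a false claim ever becomes true is at most $\beta/2$. Outside this event, feasibility implies that all equations (3.6) hold.

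The state consists of $\mu,z,e$, the two register variables, $y_0,y_1,v_0,v_1$ and $w_0,w_1,w_2$. Hence $n=12$. The number of stages and the number of realizations per stage are polynomial.

*Step 3: words in the language.* Let $f$ be a table which is always accepted. In each cycle choose $z=\mu\sum_\nu f(\nu)\theta^\nu$, and choose the $y$ variables as in Lemma 3.2(i), multiplied by $\mu$.

If $\lambda_i=f(j^i(\rho))$, choose the $v$ variables of the $i$th test in the same way. Otherwise put $v_{j_s}=v$ and set the other $v$ variable to zero. Keep all claims true, and keep $e$ and $\mu'$ as small as possible.

All constraints hold, except possibly the final requirement $\mu=0$. The states used are bounded by $2^{\mathrm{poly}}$, so $G$ and $\mathcal X$ can be chosen with polynomially many digits. Once $\mu=0$, it stays zero. Otherwise $\mu'=0$ whenever all $\lambda_i$ are the correct answers and all draws $g$ match, which has probability $(2R)^{-q}$. Therefore $p^*\ge1-\exp(-L)\ge1-\alpha$.

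*Step 4: words not in the language.* Consider any policy and a cycle starting with $\mu>0$. Condition on the history up to the choice of $z$. If $z/\mu=\sum_\nu a_\nu\theta^\nu$ with $a_\nu\in\Gamma(h)$, let $f(\nu)$ be 1 when $a_\nu=1$ and 0 otherwise. If there is no such representation, put $f\equiv0$. This table is fixed before $\rho$ and the $\lambda_i$ are drawn.

Suppose that the constraints of the cycle and all its equations (3.6) hold, and that $\mu'=0$. Then the verifier accepts the answers $\lambda_i$. Moreover, after division by $\mu$, each of the $q$ tests is passed with output equal to its $g$.

For one test, conditionally on the past, this last event has probability at most $1/R$. If $\lambda_i\ne f(j^i(\rho))$, its probability is at most $3/(mR)$, by Lemma 3.2(ii) and uniqueness of the representation. The probability that all $\lambda_i$ agree with $f$ and are accepted is at most $2^{-q}\beta'$. So the supposed event has probability at most

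$$R^{-q}\big(2^{-q}\beta'+3/m\big)\le2\beta'(2R)^{-q}.$$

Summing over the cycles and adding the exceptional event of Step 2, we obtain $p^*\le2\beta'L+\beta/2=\beta$. $\square$

**Remark 4.** By the nondeterministic time hierarchy theorem [2], the problem of Theorem 4.1 is not in NP, and hence not in P. For the same type of input, the risk neutral and nested Conditional Value-at-Risk problems of [24] are linear programs of exponential size, so their decision versions belong to EXP. Unless EXP = NEXP, the chance constrained problem therefore has no polynomial time reformulation as either of them, however many state variables are added.

## 5. Discussion

The usual reason for replacing Value-at-Risk by Conditional Value-at-Risk is the loss of convexity. In the multistage setting, Theorem 3.2 adds a statistical obstacle which no solver can remove. In the worst case the number of observations *at a single stage* must grow exponentially with $T$. For small fixed $\varepsilon$ and $5\le n\le2^T$, Theorems 3.1 and 3.2 place the required sample size between

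$$\lfloor(n-1)/2\rfloor^{\,T-O(\ln T)}\qquad\text{and}\qquad(n+1)^{\,T+O(\ln T)}.$$

The exponential bound for the SAA method thus reflects the problem rather than the method.

These conclusions depend on the constraints being enforced exactly, or with an extremely small tolerance. Suppose that each state may be perturbed by $\eta$ in every coordinate, and let $D$ be the longest side of $\mathcal X$. Then the states of any policy can be rounded to a fixed grid with at most $(2+D/\eta)^n$ points. Apply (3.1) on this grid with the enlarged constraints, and use (3.4) and Lemma 2.1 with $H=0$. It follows that $O(T^2n\,\varepsilon^{-2}\ln(2+D/\eta))$ observations per stage suffice to satisfy the enlarged constraints with expected probability at least $p^*-\varepsilon$.

For two stages, the dependence on $D/\eta$ can be removed at almost no cost, as we saw in Section 2. Our result is that for many stages it cannot be replaced by any polynomial in $n$ and $T$. A polynomial sample size bound for multistage chance constraints must therefore involve a tolerance, a condition number, or some restriction on the problem, its distribution or the class of policies used for comparison.

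The constants in Theorem 3.2 were not optimized, and the examples are not meant to resemble applications. We do not know whether an exponential lower bound holds with fewer than five state variables. Nor do we know whether it holds for specific structures, such as reservoir networks with inflows that have a density.
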